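# Tight Approximation Bounds for Inference with Subadditive Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative cut energy charges a binary labeling the joint cost of the edges that it cuts in a graph. Existing guarantees for minimizing such energies assume that this cost is submodular. We determine, up to logarithmic factors, what is possible if the cost is only normalized, nondecreasing and subadditive, and is given by a value oracle. On directed or undirected graphs with $n$ nodes and $m\ge n$ edges, the best approximation factor attainable in randomized polynomial time is

$$\tilde\Theta\big(\min\{(mn)^{1/4},\ n^{2/3}\}\big).$$

The lower bound is unconditional. For $m\ge n^{1+\Omega(1)}$, the algorithm improves polynomially on the factors $O(n)$ and $\tilde O(\sqrt m)$ that Jegelka and Bilmes proved for submodular costs. Randomization is necessary: with polynomially many queries, deterministic algorithms lose a factor $\Omega(n/\log n)$ even on sparse graphs.

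## 1. Introduction

We study the most probable explanation (MPE) problem for a distribution $p(x)\propto\exp(-E(x))$ over binary vectors, that is, the minimization of the energy $E$. An unrestricted energy admits no approximation guarantee. The question is how little structure suffices for one.

Jegelka & Bilmes (2011) gave an answer that limits neither treewidth nor factor size. In their model, a labeling selects an $(s,t)$-cut in a *structure graph*, and its energy is a nondecreasing submodular function of the cut edges. For graphs with $n$ nodes and $m$ edges, they obtained the factors $n/2$ and $O(\sqrt m\log m)$, and ruled out $o(\sqrt{m/\log m})$ by a construction on sparse graphs (see also Jegelka & Bilmes, 2017). For the special case of label costs, the factors $O(\sqrt m)$ (Zhang et al., 2011) and $O(n^{2/3})$ (Tang & Zhang, 2012; Zhang, 2020) are known.

The algorithms of Jegelka and Bilmes use polymatroidal flows, the submodular polyhedron and the Lovász extension, and they attribute approximability in particular to this use of submodularity. But the idea of cooperation, that edges are no more expensive together than apart, is just *subadditivity*. Many natural costs are subadditive without being submodular. Examples are the worst of several submodular costs, the number of fixed-capacity units needed for a total weight, and the cheapest set of countermeasures that blocks given edges when each edge can be blocked in several ways.

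For subadditive costs none of those tools is available. Surrogate functions of accuracy $\tilde O(\sqrt m)$ exist (Balcan et al., 2012; Badanidiyuru et al., 2012), but the algorithm in the latter work needs demand queries, which are much stronger than function evaluations. Other guarantees depend on curvature (Nagano & Kishimoto, 2019). For cuts with a value oracle, we know of no earlier improvement over linearizing the cost, which can lose a factor of order $m$.

We show that the guarantees survive without submodularity, and can be improved. We also find their limit.

### 1.1. The subadditive cut model

**Definition 1 (Subadditive cooperative cut).** *Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with terminals $s,t$. A* cut *is an edge set that meets every $(s,t)$-path. A* subadditive cost *is a nondecreasing function $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$ and $f(A\cup B)\le f(A)+f(B)$ for all $A,B$.*

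Each non-terminal node carries a variable. Let $X(x)$ consist of $s$ and the nodes labeled one, and let $\delta(X)$ be the set of edges leaving $X$. The energy is $E_f(x)=f(\delta(X(x)))$. Every cut contains a set $\delta(X(x))$, so MPE is equivalent to

$$\min f(C)\quad\text{s.t. } C\subseteq\mathcal E\text{ is a cut}.\tag{1}$$

An algorithm may query $f(A)$ for any $A\subseteq \mathcal E$. Monotonicity and access to sets that are not cuts distinguish this setting from the intractable subadditive example of Jegelka & Bilmes (2011), where only the energy can be queried. Write

$$\rho=\rho(n,m)=\min\{(mn)^{1/4},\ n^{2/3}\}.$$

Our main result has two parts.

- Problem (1) has a randomized polynomial-time $O(\rho\log^{7/2}n)$-approximation for every subadditive cost (Theorem 6).
- For all $m\ge n$, randomized algorithms with polynomially many queries lose a factor $\Omega(\rho/\log^3n)$ on some instance with at most $n$ nodes and $m$ edges (Theorem 10).

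We add a simpler randomized $4\sqrt m$-approximation that applies to any constraint over which linear costs can be minimized (Theorem 9), and a lower bound for deterministic algorithms (Theorem 13).

### 1.2. Preliminaries and notation

Let $n=|\mathcal V|$, $m=|\mathcal E|$ and $\Lambda=\lceil\log_2n\rceil$. We write $C^*$ for an optimal cut, $\chi_X$ for the indicator vector of $X$, $\|\cdot\|$ for the Euclidean norm, and $w(A)=\sum_{e\in A}w_e$. Real arithmetic and Gaussian samples have unit cost; only inverse-polynomial accuracy is needed.

In Section 2.1 the graph is directed and has no loops or parallel edges, so $m<n^2$. This loses no generality. Parallel edges can be merged. An undirected edge can be replaced by two opposite arcs, with a set of arcs paying for its underlying edges.

Call $R\subseteq\mathcal E$ *$\lambda$-light* if

$$f(A\cup R)\le f(A)+\lambda\qquad\text{for all }A\subseteq\mathcal E.\tag{2}$$

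For nondecreasing $f$, subsets of $\lambda$-light sets are $\lambda$-light. For a subadditive cost, every set $R$ is $f(R)$-light.

For $H\subseteq\mathcal E$ and $z\in\mathbb R^{\mathcal V}$, define the linear function

$$N_H(z)=\sum_{(u,v)\in H}(z_u-z_v).$$

Thus $N_H(\chi_X)$ is the number of edges of $H$ that leave $X$ minus the number that enter it.

We use two published results.

**Sparse cuts** (Leighton & Rao, 1999). The *expansion* of a connected undirected multigraph on a node set $W$ is the minimum of $|\partial Y|/|Y|$ over $0<|Y|\le|W|/2$, where $\partial Y$ is the set of edges between $Y$ and $W\setminus Y$. If $2\le |W|\le n$, a set $Y$ within a factor $c_0\Lambda$ of this minimum can be found in polynomial time. Here $c_0$ is an absolute constant.

**The Bernstein–Freedman inequality** (Freedman, 1975). Let $Y_1,Y_2,\dots$ be finitely many martingale differences with $|Y_i|\le L$, whose conditional variances always sum to at most $S$. Then for $\omega>0$,

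$$\Pr\Big(\Big|\sum_iY_i\Big|>\sqrt{2S\omega}+L\omega\Big)\le2e^{-\omega}.\tag{3}$$

## 2. Algorithms

### 2.1. Approximation with noisy node potentials

The main algorithm maintains a fractional labeling $z\in[0,1]^{\mathcal V}$. It picks a threshold cut of $z$ and tries to buy its edges at small total cost. If this fails, it obtains an edge set $H$ on which $N_H(z)$ is large, while $N_H(\chi_X)$ is small for every light cut $\delta(X)$. This gives a direction in which $z$ moves closer to the optimum.

Until Theorem 6, we assume only that $f$ is nondecreasing with $f(\emptyset)=0$. The goal is to find a cut of cost at most $1$ whenever a $\lambda$-light cut exists, where

$$M=10\sqrt\Lambda,\qquad b=\frac1{40\Lambda^2(M+1)},\qquad\sigma=\frac1{c_1\Lambda\rho},\qquad\lambda=\sigma b,$$

and $c_1$ is a large absolute constant. Note that $1/\lambda=O(\rho\Lambda^{7/2})$ and $4me^{-M^2/6}\le b$. We also set $J=2\Lambda+2\le4\Lambda$ and $\ell_j=2^{-j}$.

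We work with the truncated cost $\bar f=\min\{f,2\}$. It is nondecreasing, and (2) for $f$ implies (2) for $\bar f$.

#### 2.1.1. The smoothed cost

Fix disjoint sets $U,H\subseteq\mathcal E$ of *bought* and *active* edges, and offsets $y\in\mathbb R^H$. Let $\gamma$ be a standard Gaussian vector with one coordinate for each edge and one for each node. Define

$$Q(\gamma)=U\cup\{e=(u,v)\in H:\ y_e+\gamma_e+\gamma_u-\gamma_v\ge0\},\qquad\Psi(y)=\mathbb E\,\bar f(Q(\gamma)).$$

As a Gaussian convolution of a bounded function, $\Psi$ is smooth. Differentiating the Gaussian density, as in gradient-free optimization (Nesterov & Spokoiny, 2017), gives

$$g_e:=\frac{\partial\Psi}{\partial y_e}=\mathbb E[\gamma_e\bar f(Q)],\qquad\Big|\frac{\partial^2\Psi}{\partial y_e^2}\Big|=\big|\mathbb E[(\gamma_e^2-1)(\bar f(Q)-1)]\big|\le2.\tag{4}$$

In particular, $g_e$ is the mean of a variable with variance at most $4$ that we can sample with one query.

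The node noise lets us move all the edges of a dense cut by shifting only a few coordinates of $\gamma$. The next lemma turns such a shift into a bound on the gradient.

**Lemma 1.** *Let $R$ be $\lambda$-light and $a\in\mathbb R^{\mathcal E\cup\mathcal V}$. For $e=(u,v)\in H$, put $\bar a_e=a_e+a_u-a_v$. If $\bar a_e\le0$ for all $e\in H\setminus R$, then $\sum_{e\in H}g_e\bar a_e\le\frac25\lambda\|a\|$.*

*Proof.* We may assume $\|a\|=1$. Let $\psi(\gamma)=\bar f(Q(\gamma))$. Then $\Psi(y+\theta\bar a)=\mathbb E\,\psi(\gamma+\theta a)$, and differentiating at $\theta=0$ gives $\langle g,\bar a\rangle=\mathbb E[\langle\gamma,a\rangle\psi(\gamma)]$.

Write $\gamma=\gamma'+\zeta a$, where $\zeta=\langle\gamma,a\rangle$ is standard normal and independent of $\gamma'$. By the symmetry of $\zeta$,

$$\langle g,\bar a\rangle=\mathbb E\big[\max\{\zeta,0\}\,\big(\psi(\gamma'+\zeta a)-\psi(\gamma'-\zeta a)\big)\big].$$

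For $\zeta>0$, the sign condition implies $Q(\gamma'+\zeta a)\subseteq Q(\gamma'-\zeta a)\cup R$. By monotonicity and (2), the difference of the two values of $\psi$ is at most $\lambda$. Finally, $\mathbb E\max\{\zeta,0\}=1/\sqrt{2\pi}<2/5$. □

#### 2.1.2. Buying edges

Let $F$ be a nonempty set of $k$ edges, disjoint from $U$, and let $d$ be the number of their endpoints. Algorithm 1 offers the same price $\tau$ for every edge of $F$. Its parameters are

$$\tau=\frac bk,\qquad\varepsilon=\frac{\tau\ell_J}{48},\qquad\Delta=\frac k{2c_0\Lambda^2d}.$$

A *component* of $H$ is a connected component, with at least one edge, of the underlying undirected multigraph.

---

**Algorithm 1: one phase on $F$**

Set $H=F$ and $y_e=-M$ for all $e\in F$. Repeatedly apply the first rule that is applicable.

1. **Buy.** If some $e\in H$ has $y_e\ge M$, move it from $H$ to $U$.
2. **Postpone.** Run the sparse cut algorithm on each component of $H$. If it returns a set $Y$ with $|\partial Y|\le c_0\Lambda\Delta|Y|$, remove $\partial Y$ from $H$.
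3. **Adjust.** Compute estimates $\hat g_e$ of $g_e$ for $e\in H$. If some $e$ has $|\hat g_e-\tau|>2\varepsilon$, subtract $\frac\varepsilon2\operatorname{sign}(\hat g_e-\tau)$ from this one offset $y_e$.
4. **Stop.** The phase *succeeds* if at least $k/4$ edges were bought, and *fails* otherwise.

---

Until Theorem 6, we assume that all estimates are *accurate*, meaning $|\hat g_e-g_e|\le\varepsilon$.

**Lemma 2.** *A phase makes at most $16/\varepsilon^2$ adjustments, and increases $\bar f(U)$ by at most $(2M+2)b$. When it stops, $|g_e-\tau|\le3\varepsilon$ for all $e\in H$, and every component of $H$ has expansion at least $\Delta$. If it fails, then $|H|\ge k/4$.*

*Proof.* Freeze $y_e$ when $e$ leaves $H$, and consider

$$\Phi=\Psi-\tau\sum_{e\in F}(y_e+M).$$

Offsets never exceed $M+1$. Hence $\Psi\le\Phi+(2M+1)b$, and in particular $\Phi\ge-1$.

Let $U_0$ be the initial set $U$. The noise on an edge has variance $3$, so each of its two tails beyond $M$ has probability at most $e^{-M^2/6}$. Initially, therefore, $\Phi\le\bar f(U_0)+2ke^{-M^2/6}$. The rules affect $\Phi$ as follows.

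- Buying changes $Q$ with probability at most $e^{-M^2/6}$, so it raises $\Phi$ by at most $2e^{-M^2/6}$.
- Postponing can only shrink $Q$, so it does not raise $\Phi$.
- In an adjustment, $g_e-\tau$ has the sign of $\hat g_e-\tau$ and absolute value at least $\varepsilon$. By (4), $\Phi$ falls by at least $\varepsilon^2/2-\varepsilon^2/4=\varepsilon^2/4$.

The initial value of $\Phi$ and all its increases sum to at most $\bar f(U_0)+b\le3$. This bounds the number of adjustments by $16/\varepsilon^2$. At the end, $\bar f(U)\le\Psi\le\bar f(U_0)+(2M+2)b$. The claims on gradients and expansion hold because rules 2 and 3 no longer apply.

For the last claim, we use the usual charging argument for recursive sparse cuts (e.g., Kannan et al., 2004). Charge each postponed set $\partial Y$ evenly to the nodes of $Y$. A node receives at most $c_0\Lambda\Delta$ each time. It is charged at most $\Lambda$ times, since its component at least halves. So at most $c_0\Lambda^2\Delta d=k/2$ edges are postponed, and a failed phase leaves at least $k/4$ edges active. □

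The central step is that these two properties, equal gradients and expansion, together yield a *linear* inequality for light cuts.

**Lemma 3.** *When a phase stops, every $X\subseteq\mathcal V$ for which $\delta(X)$ is $\lambda$-light satisfies*

$$\frac{N_H(\chi_X)}k\le\min\Big\{\sigma\sqrt d,\ \ \sigma^2\Lambda\sqrt{2c_0kd}\Big\}+\frac{\ell_J}{16}.$$

*Proof.* Let $R=\delta(X)$. We apply Lemma 1 twice.

First let $a$ be the indicator of the edge set $R\cap H$. Since $g_e\ge\tau/2$ on $H$, we get $\frac\tau2|R\cap H|\le\frac25\lambda\sqrt{|R\cap H|}$, and so

$$|R\cap H|\le\lambda^2/\tau^2.\tag{5}$$

Call a component of $H$ *positive* if more of its edges leave $X$ than enter $X$. For a positive component with node set $W$, let $\nu_W=\min\{|W\cap X|,|W\setminus X|\}$. At least $\Delta\nu_W$ of its edges cross between $X$ and the complement, and at least half of these lie in $R$. By (5), the sum $\nu$ of the numbers $\nu_W$ over positive components satisfies

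$$\nu\le\min\Big\{d,\ \frac{2\lambda^2}{\tau^2\Delta}\Big\}.$$

For the second application, let $a$ be zero except on the nodes of positive components. On such a component, put $a_v=\chi_X(v)$ if $|W\cap X|=\nu_W$, and $a_v=\chi_X(v)-1$ otherwise. Then $\|a\|^2=\nu$. On an edge $e=(u,v)$ of a positive component, $\bar a_e=\chi_X(u)-\chi_X(v)$. On the other edges of $H$, $\bar a_e=0$. Thus $\bar a_e\le0$ outside $R$. The remaining components contribute nothing positive to $N_H(\chi_X)$, so

$$\tau N_H(\chi_X)\le\tau\sum_{e\in H}\bar a_e\le\sum_{e\in H}g_e\bar a_e+3\varepsilon k\le\tfrac25\lambda\sqrt\nu+3\varepsilon k.$$

Divide by $\tau k=b$, and use $\lambda/\tau=\sigma k$ and $k/\sqrt\Delta=\Lambda\sqrt{2c_0kd}$. □

#### 2.1.3. Approximation factor

Let $\mathcal Z=\{z\in[0,1]^{\mathcal V}:z_s=1,\ z_t=0\}$. The *length* of an edge $(u,v)$ is $z_u-z_v$. We need a threshold cut whose short edges are few and have few endpoints. The argument is a multiscale form of the layer counting of Even & Tarjan (1975), which also underlies the $n^{2/3}$ bounds for label cuts.

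**Lemma 4.** *Given $z\in\mathcal Z$, one can find in polynomial time a cut $C=F_1\cup\dots\cup F_J$ with the following properties. All edges of $F_j$ have length in $(\ell_j,2\ell_j]$. The set $F_j$ has at most $128\Lambda\ell_jm$ edges and at most $128\Lambda\ell_jn$ endpoints.*

*Proof.* Let $C=\delta(\{v:z_v>\theta\})$ for a uniform $\theta\in[0,1)$, and let $F_j$ consist of the edges of $C$ with length in $(\ell_j,2\ell_j]$. An edge of positive length is cut with probability equal to its length, and no other edge is cut. Hence $C$ contains an edge of length at most $\ell_J$ with probability at most $m\ell_J\le1/4$.

The expected size of $F_j$ is at most $2\ell_jm$. Each endpoint $v$ satisfies $|z_v-\theta|\le2\ell_j$, so the expected number of endpoints is at most $4\ell_jn$. By Markov's inequality, the probability that any of these $2J$ quantities exceeds $8J$ times its bound is at most $1/4$. Thus a suitable threshold exists. We can test all of the at most $n$ threshold cuts. □

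---

**Algorithm 2: search for a cut of cost at most one**

Let $\eta=\ell_J/8$ and choose any $z\in\mathcal Z$. Run the following for $\lfloor2n/\eta^2\rfloor+1$ rounds, and then give up.

1. Compute $C=F_1\cup\dots\cup F_J$ by Lemma 4, and set $U=\emptyset$.
2. For $j=1,\dots,J$, run phases on $F=F_j\setminus U$ until this set is empty.
3. If no phase fails, return $C$.
4. As soon as a phase fails, let $\pi\in\mathbb R^{\mathcal V}$ be the coefficient vector of its linear function $N_H/k$. Replace $z$ by the Euclidean projection of $z-\frac\eta2\pi$ onto $\mathcal Z$, and begin the next round.

---

**Lemma 5.** *Any cut returned by Algorithm 2 has cost at most $1$. If a $\lambda$-light cut exists, then the algorithm returns a cut.*

*Proof.* A successful phase buys at least a quarter of $F_j\setminus U$. Since $(3/4)^{5\Lambda}m<1$, a round has at most $5\Lambda J\le20\Lambda^2$ successful phases. If the algorithm returns $C$, then $U=C$, and Lemma 2 gives $\bar f(C)\le20\Lambda^2(2M+2)b=1$. Hence $f(C)\le1$.

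Now suppose that a $\lambda$-light cut exists. It contains a $\lambda$-light cut $\delta(X)$ with $\chi_X\in\mathcal Z$. Consider a failed phase on $F\subseteq F_j$, and write $\ell=\ell_j$. By Lemma 4, $k\le128\Lambda\ell m$ and $d\le128\Lambda\ell n$. We bound the minimum in Lemma 3 in two cases.

If $\rho=(mn)^{1/4}$, its second term is at most

$$128\sqrt{2c_0}\,\sigma^2\Lambda^2\sqrt{mn}\;\ell=128\sqrt{2c_0}\,c_1^{-2}\,\ell.$$

If $\rho=n^{2/3}$, we use $k\le d^2$. The geometric mean of the two terms is then at most

$$(2c_0)^{1/4}\sigma^{3/2}\Lambda^{1/2}d\le128(2c_0)^{1/4}c_1^{-3/2}\,\ell.$$

Fix $c_1$ so that both bounds are at most $\ell/16$. Lemma 3 then gives $\langle\pi,\chi_X\rangle\le\ell/8$. On the other hand, $H$ has at least $k/4$ edges, all longer than $\ell$, so $\langle\pi,z\rangle\ge\ell/4$. Therefore $\langle\pi,z-\chi_X\rangle\ge\eta$.

We conclude as in the relaxation method for linear inequalities (Agmon, 1954). We have $\|\pi\|^2\le2$, and projection onto $\mathcal Z$ does not increase the distance to $\chi_X$. So the new point $z'$ satisfies

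$$\|z'-\chi_X\|^2\le\|z-\chi_X\|^2-\eta^2+\eta^2/2.$$

The squared distance is initially at most $n$. Hence at most $2n/\eta^2$ rounds can end in a failed phase. □

**Theorem 6.** *There is a randomized polynomial-time algorithm that, given a directed or undirected graph and a value oracle for a subadditive cost $f$, returns with probability at least $9/10$ a cut $\widehat C$ with*

$$f(\widehat C)\le O\big(\min\{(mn)^{1/4},n^{2/3}\}\log^{7/2}n\big)\,f(C^*).$$

*Proof.* Start with a cut $C$ that minimizes $\sum_{e\in C}f(\{e\})$. By subadditivity and monotonicity, $f(C)\le mf(C^*)$. If $f(C)=0$, return $C$. Otherwise let $\alpha=f(C)/2$ and run Algorithm 2 on $f/\alpha$. If it finds a cut, replace $C$ by that cut and repeat. If it gives up, return $C$.

With accurate estimates, each replacement at least halves the cost, so there are at most $\log_2m$ replacements. When Algorithm 2 gives up, Lemma 5 shows that $C^*$ is not $\lambda$-light for $f/\alpha$. Then $f(C^*)>\lambda\alpha$, that is, $f(C)<(2/\lambda)f(C^*)$.

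It remains to make the estimates accurate. Stop and return the current cut if the bound on replacements or adjustments is ever exceeded. Since $1/\varepsilon$ and $1/\eta$ are polynomial in $n$, the total number of estimates is then at most a fixed polynomial $P$. Compute each estimate from $\lceil40P/\varepsilon^2\rceil$ fresh samples of (4). By Chebyshev's inequality and a union bound, all estimates are accurate with probability at least $9/10$. □

Subadditivity served only to provide a starting cut and to make $C^*$ light. We therefore also obtain a guarantee for costs in which edges may reinforce one another.

**Corollary 7.** *Let $f$ be any nondecreasing integer-valued function with $f(\emptyset)=0$, and let $f^+(R)=\max_A\,(f(A\cup R)-f(A))$. In randomized time polynomial in $n$ and $\log(2+f(\mathcal E))$, one can find with probability at least $9/10$ a cut of cost $O(\rho\log^{7/2}n)\cdot\min_{R\text{ a cut}}f^+(R)$.*

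*Proof.* Run the same procedure from an arbitrary cut. There are $O(\log(2+f(\mathcal E)))$ replacements, and every set $R$ is $f^+(R)$-light. □

### 2.2. An alternative approximation via Shapley values

A simpler algorithm avoids the logarithmic factors on sparse graphs. It uses the constraints only through a routine for linear costs.

Every ordering of a set $C$ defines a *marginal vector*, which assigns to each $e\in C$ the increase in $f$ when $e$ is added to its predecessors. This vector is nonnegative and sums to $f(C)$. Its mean over uniformly random orderings is the *Shapley value* $\mathrm{Sh}^C$. We extend all these vectors by zero outside $C$.

For submodular $f$, the entries of $\mathrm{Sh}^C$ on any set $R$ sum to at most $f(R)$. For subadditive $f$, a Euclidean form of this bound remains.

**Lemma 8.** *For a subadditive cost $f$ and all $C,R\subseteq\mathcal E$, we have $\big(\sum_{e\in R}(\mathrm{Sh}^C_e)^2\big)^{1/2}\le\frac\pi2f(R)$.*

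*Proof.* We may assume $R\subseteq C$. Let $S$ contain each element of $C$ independently with probability $p$, and let $\mu_e(p)=\mathbb E[f(S\cup\{e\})-f(S\setminus\{e\})]$. Ordering $C$ by independent uniform arrival times shows that $\mathrm{Sh}^C_e=\int_0^1\mu_e(p)\,dp$ (Owen, 1972).

The variable $D=f(S)-f(S\setminus R)-f(R)/2$ satisfies $|D|\le f(R)/2$. The variables $\zeta_e=(\chi_S(e)-p)/\sqrt{p(1-p)}$, for $e\in R$, are centered, orthonormal and independent of $S\setminus R$. Hence $\mathbb E[D\zeta_e]=\sqrt{p(1-p)}\,\mu_e(p)$. Bessel's inequality gives

$$\Big(\sum_{e\in R}\mu_e(p)^2\Big)^{1/2}\le\frac{f(R)}{2\sqrt{p(1-p)}}.$$

Integrate over $p$ and apply the triangle inequality. □

**Theorem 9.** *Let $\mathcal C\subseteq2^{\mathcal E}$ be a nonempty family over which nonnegative linear costs can be minimized within a known factor $\beta\ge1$. For a subadditive cost $f$, one can find with probability at least $9/10$ a set $\widehat C\in\mathcal C$ with $f(\widehat C)\le4\sqrt{\beta m}\,\min_{C\in\mathcal C}f(C)$. The numbers of queries, linear minimizations and other operations are polynomial in $m$ and $\beta$.*

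*Proof.* Start with $w_e=1$ for all $e$, and let $T=\lceil16\beta^2m^3\rceil$. For $i=0,\dots,T-1$:

1. Find a $\beta$-approximate minimizer $C_i\in\mathcal C$ of $w$. If $f(C_i)=0$, return it.
2. Let $u$ be the average of $N=\lceil1000\beta mT\rceil$ random marginal vectors of $C_i$, divided by $f(C_i)$.
3. Add $u_e^2$ to $w_e$ for every $e$.

Return the cheapest $C_i$.

Each $u$ is an average of $N$ independent probability vectors, so its expected squared distance from $\mathrm{Sh}^{C_i}/f(C_i)$ is at most $1/N$. With probability at least $9/10$, all these distances are at most $1/(10\sqrt{\beta m})$. Assume that this holds. Let $C^*$ be optimal in $\mathcal C$, and suppose that $f(C_i)>4\sqrt{\beta m}f(C^*)$ for all $i$. By Lemma 8, every iteration has

$$\sum_{e\in C^*}u_e^2\le\frac{(\pi/8+1/10)^2}{\beta m}\le\kappa:=\frac1{4\beta m}.$$

At the start of iteration $i$, therefore, $w(C_i)\le\beta w(C^*)\le\beta(m+i\kappa)$.

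We track $\sum_e\ln w_e$, the volume potential of Goemans et al. (2009). Since $u_e^2\le w_e$, the Cauchy–Schwarz inequality shows that iteration $i$ increases it by at least

$$(\ln2)\sum_{e\in C_i}\frac{u_e^2}{w_e}\ge\frac{\ln2}{w(C_i)}\ge\frac{\ln2}{\beta(m+i\kappa)}.$$

Its final value is thus at least $4(\ln2)\,m\ln(1+T/(4\beta m^2))$. By the choice of $T$, this exceeds $m\ln(1+T/m)$. But $w(\mathcal E)\le m+T$, so concavity bounds the potential by $m\ln(1+T/m)$, a contradiction. □

### 2.3. Discussion

If $m=O(n)$, as for image grids, Theorem 9 gives the factor $O(\sqrt n)$. On denser graphs the node noise matters. The factor in Theorem 6 grows only with the fourth root of the average degree, and it stops growing at $m=n^{5/3}$. For $m=\Theta(n^2)$ it is $\tilde O(n^{2/3})$, whereas the worst-case bounds of Jegelka & Bilmes (2011) are at least of order $n$.

We have not optimized the running times, which are polynomials of high degree. The lower bounds below use costs that are not submodular, so we do not claim that our factors are optimal for the submodular subclass.

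## 3. Hardness

Both regimes of Theorem 6 are unavoidable, even with unlimited computation between queries.

**Theorem 10.** *There is a constant $c>0$ such that the following holds for all integers $m\ge n\ge5$ and $q\ge1$, in both the directed and the undirected case. There is a simple graph with at most $n$ nodes and $m$ edges on which every randomized algorithm with at most $q$ value queries has, for some subadditive cost, an approximation ratio of at least*

$$c\,\frac{\min\{(mn)^{1/4},n^{2/3}\}}{\ln^3(nq)}$$

*with probability at least $9/10$.*

Like Goemans et al. (2009), Svitkina & Fleischer (2008) and Jegelka & Bilmes (2011), we hide a cheap random solution. In a dense graph the edges of a cut are strongly correlated, so they cannot be hidden independently. Instead, we let the cut pass gradually through many layers. We then move its weight onto the uncut edges in a way that any fixed query hardly notices.

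**The graph.** Put

$$r=\big\lfloor\min\{(m/n)^{1/2},(n/5)^{1/3}\}\big\rfloor,\qquad K=\big\lfloor\sqrt{n/(5r^3)}\big\rfloor,\qquad d=r^2,\qquad\omega=6\ln(nq).$$

Then $r,K\ge1$ and $Kd=\Omega(\sqrt{nr})=\Omega(\rho)$.

The graph consists of $K$ *strands* that share only $s$ and $t$. A strand has $2rK+1$ layers of $d$ nodes each, and consecutive layers are completely joined. The terminal $s$ is joined to the first layer, and the last layer is joined to $t$. In the directed case, all edges point towards $t$. There are at most $5K^2r^3\le n$ nodes and at most $4K^2r^5\le m$ edges.

Let $w_e=d$ on the edges at the terminals, and $w_e=1$ elsewhere. In each strand, $w$ is a flow of value $d^2$. Every cut therefore has weight at least $d^2$ in every strand.

**The hidden cut.** Divide each strand into $K$ consecutive *segments* of $2r+1$ layers, where neighboring segments share a layer. Independently in each strand, choose one segment uniformly at random, and call its layers $W_0,\dots,W_{2r}$. Label $s$ and the nodes before this segment $1$. Label $t$ and the nodes after it $0$. Each node of $W_j$ independently receives the label $0$ with probability $p_j$, and $1$ otherwise, where

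$$p_j=\frac{j^2}{2d},\qquad p_{2r-j}=1-p_j\qquad(0\le j\le r).$$

The set $R$ of edges whose ends have different labels is a cut, and it lies inside the chosen segments. The quadratic spacing ensures that

$$(p_j-p_{j-1})^2\le\frac{2p_j}d\quad\text{and}\quad\frac1{2d}\le p_j\le\frac12\qquad(1\le j\le r).\tag{6}$$

**The hidden weights.** Outside the chosen segments, let $\xi_e=w_e$. On $R$, let $\xi_e=0$. For any other edge $e$ of a chosen segment, consider its end that is closer to the middle layer $W_r$. If that end lies in $W_j$, put $\xi_e=1/p_j$ when its label is $0$, and $\xi_e=1/(1-p_j)$ when its label is $1$.

**Lemma 11.** *Let $A$ be a fixed set of edges in one strand with $w(A)\le4d^2$, and let $Z=\xi(A)-w(A)$. Then*

$$\mathbb EZ=0,\qquad\mathbb EZ^2\le48d^2/K,\qquad\Pr(|Z|>50d\omega^2)\le8r^3e^{-\omega}.$$

*Proof.* Condition on the chosen segment, and write $Z=Z_1+Z_2$ for the contributions of its two halves. Reversing the layers and swapping the labels exchanges the halves, so it suffices to analyze $Z_1$.

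For $v\in W_j$ with $1\le j\le r$, let $a_v\le d$ be the number of edges of $A$ between $W_{j-1}$ and $v$. Let $a_v^0$ count those whose end in $W_{j-1}$ has label $0$, and put $D_v=a_v^0-p_ja_v$. These edges contribute to $Z_1$ the amount

$$Y_v=\begin{cases}D_v/p_j&\text{if $v$ has label }0,\\-D_v/(1-p_j)&\text{if $v$ has label }1.\end{cases}$$

Reveal the labels one at a time, in the order of the layers. Then $D_v$ is known before $v$ is revealed. The $Y_v$ are martingale differences, with conditional variances $D_v^2/(p_j(1-p_j))\le2D_v^2/p_j$. In particular, $\mathbb EZ_1=0$.

*Second moment.* The variable $a_v^0$ is binomial with parameters $a_v$ and $p_{j-1}$. By (6),

$$\mathbb ED_v^2\le p_ja_v+(p_j-p_{j-1})^2a_v^2\le3p_ja_v.$$

Hence $\mathbb EZ_1^2\le6\sum_va_v$. It follows that the conditional second moment of $Z$ is at most $12$ times the number of edges of $A$ in the chosen segment. Averaging over the $K$ segments gives $\mathbb EZ^2\le12w(A)/K\le 48d^2/K$.

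*Tail.* Call $v$ *good* if $|D_v|\le\sqrt{8p_ja_v\omega}+\omega$. By (6), $|\mathbb ED_v|\le\sqrt{2p_ja_v}$. So (3) shows that $v$ is good with probability at least $1-2e^{-\omega}$.

Goodness is determined by the preceding layer. The variables $Y_v\mathbf 1[v\text{ is good}]$ are thus also martingale differences. By (6), they are bounded in absolute value by $4d\sqrt\omega+2d\omega\le6d\omega$. Their conditional variances sum to at most

$$\sum_{j=1}^r\sum_{v\in W_j}\Big(32a_v\omega+\frac{4\omega^2}{p_j}\Big)\le128d^2\omega+8d^2\omega^2\sum_{j\ge1}j^{-2}\le144d^2\omega^2.$$

By (3), their sum has absolute value at most $23d\omega^2$ with probability at least $1-2e^{-\omega}$. There are $r^3$ nodes $v$, so $\Pr(|Z_1|>23d\omega^2)\le4r^3e^{-\omega}$. The same bound for $Z_2$ completes the proof. □

To handle queries of large weight, we saturate each strand. We do so smoothly, so that the errors of different strands still cancel. Let $\phi(y)=y-y^2/(4d^2)$ for $0\le y\le2d^2$, and $\phi(y)=d^2$ for larger $y$. The function $\phi$ is nondecreasing, concave and $1$-Lipschitz, and $\phi'$ is $1/(2d^2)$-Lipschitz. With $A_i$ denoting the part of $A$ in strand $i$, define

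$$h(A)=\sum_{i=1}^K\phi(w(A_i)),\qquad h_\xi(A)=\sum_{i=1}^K\phi(\xi(A_i)),\qquad B=125d\omega^3.$$

Both functions are nondecreasing and subadditive. We have $h_\xi(R)=0$, whereas $h(C)\ge\frac34Kd^2$ for every cut $C$.

**Lemma 12.** *For every fixed $A\subseteq\mathcal E$, we have $\Pr(|h_\xi(A)-h(A)|>B)\le2ne^{-\omega}$.*

*Proof.* The variables $T_i=\phi(\xi(A_i))-\phi(w(A_i))$ are independent, and $|T_i|\le d^2$. We claim that

$$|\mathbb ET_i|\le12/K,\qquad\mathbb ET_i^2\le48d^2/K,\qquad\Pr(|T_i|>50d\omega^2)\le8r^3e^{-\omega}.\tag{7}$$

Suppose first that $w(A_i)\le4d^2$, and let $Z=\xi(A_i)-w(A_i)$. Then $|T_i|\le|Z|$ and $|T_i-\phi'(w(A_i))Z|\le Z^2/(4d^2)$. Thus (7) follows from Lemma 11.

Otherwise, fix a subset of $A_i$ with weight in $[3d^2,4d^2]$, and let $T_i'$ be the corresponding variable for this subset. Both sets saturate $\phi$ under $w$, so $T_i'\le T_i\le0$. Hence (7) carries over from $T_i'$ to $T_i$.

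Now replace $T_i$ by zero whenever $|T_i|>50d\omega^2$. This changes the sum with probability at most $8Kr^3e^{-\omega}$, and it changes the mean of the sum by at most $8Kr^3d^2e^{-\omega}\le1$. Apply (3) to the centered truncated variables, with $L=100d\omega^2$ and $S=48d^2$. Except with probability $(8Kr^3+2)e^{-\omega}\le2ne^{-\omega}$, we obtain

$$\Big|\sum_iT_i\Big|\le13+d\sqrt{96\omega}+100d\omega^3\le B.\qquad\square$$

*Proof of Theorem 10.* We turn approximate agreement into exact agreement, in the spirit of Feige et al. (2011). Let $f_0(\emptyset)=f_1(\emptyset)=0$, and for $A\ne\emptyset$ let

$$f_0(A)=3B+h(A),\qquad f_1(A)=3B+\operatorname{median}\{h_\xi(A)-B,\ h(A),\ h_\xi(A)+B\}.$$

A median of nondecreasing functions is nondecreasing. On nonempty sets, $h_\xi+2B\le f_1\le h_\xi+4B$. For nonempty $A$ and $A'$, this gives

$$f_1(A\cup A')\le h_\xi(A)+h_\xi(A')+4B\le f_1(A)+f_1(A').$$

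So $f_1$ is a subadditive cost for every outcome of the random choices. Its optimum is positive and at most $f_1(R)\le4B$. The function $f_0$ is also a subadditive cost, and it does not depend on the random choices.

Fix the random bits of the algorithm and run it on $f_0$. This determines at most $q$ queries and an output cut $\widehat C$. By Lemma 12, $f_0$ and $f_1$ agree on all these sets, except with probability $2n(q+1)e^{-\omega}\le1/10$. If they agree, the algorithm also returns $\widehat C$ on $f_1$, and its ratio is at least

$$\frac{f_0(\widehat C)}{4B}\ge\frac{3Kd^2}{2000\,d\omega^3}=\Omega\Big(\frac\rho{\ln^3(nq)}\Big).$$

By averaging, there is a fixed $f_1$ for which this happens with probability at least $9/10$ over the bits of the algorithm. □

Finally, neither of our algorithms can be derandomized. Badanidiyuru et al. (2012) proved a related deterministic barrier for approximating a cost on all sets. The following barrier applies to finding a single cut.

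**Theorem 13.** *Let $\mathcal G$ consist of $m/2$ internally disjoint $(s,t)$-paths with two edges each. For every deterministic algorithm with at most $q$ value queries, there is a subadditive cost on which its approximation ratio is at least $m/(4\log_2(3q+6))$.*

*Proof.* Let $B=\log_2(3q+6)$, and answer every nonempty query $A$ with $|A|+B$. Let $\mathcal Q$ consist of the nonempty queries, the output cut and $\mathcal E$. Then $|\mathcal Q|\le q+2$.

Form a cut $R$ by choosing one edge from each path, uniformly and independently. A fixed set $S$ is contained in $R$ with probability at most $2^{-|S|}$. Call a tuple $(A_0,\dots,A_j)\in\mathcal Q^{j+1}$, with $j\ge0$, *bad* if the set $A_0\setminus(A_1\cup\dots\cup A_j)$ is contained in $R$ and has more than $(j+1)B$ edges. A bad tuple exists with probability at most

$$\sum_{j\ge0}\big((q+2)2^{-B}\big)^{j+1}=\tfrac12.$$

Fix a cut $R$ with no bad tuple.

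Give each $A\in\mathcal Q$ the price $|A|+B$, and offer $R$ at the price $2B$. Let $f(S)$ be the least total price of a cover of $S$ by these sets. This is a subadditive cost, and it is positive on nonempty sets.

We check that $f(A_0)=|A_0|+B$ for every $A_0\in\mathcal Q$. The set $A_0$ covers itself at this price, and no cover without $R$ is cheaper. A cover by $R$ and $A_1,\dots,A_j\in\mathcal Q$ costs at least

$$2B+jB+\big(|A_0|-(j+1)B\big)=|A_0|+B,$$

because the tuple is not bad. Hence $f$ is consistent with all the answers. The output cut has cost at least $m/2$, while $f(R)\le2B$. □
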